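\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Fit}{\operatorname{FIT}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\te}{\tilde e}

\title{Hierarchical Approximate Fitting\\ of Nonlinear Reduced Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear approximation formats replace Proper Orthogonal Decomposition (POD) where linear spaces converge slowly, but they are usually fitted to all snapshots at once.
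We show that a least-squares fit over an \emph{arbitrary} class of models in a Hilbert space can be computed deterministically along any tree of workers, with an existing solver as a black box.
In a tree of depth $L$, each worker passes on a combination of $O(L/\eta^2)$ fitted models and one scalar.
The final error is within a factor $1+\eta$ of the best in the class, provided the solver is accurate to a factor $1+O(\eta^2/L)$.
A single pass over $n$ snapshots then needs $O(\eta^{-2}\log^2 n)$ stored models.
We also prove lower bounds for deterministic black-box algorithms that never return to a previously fitted block of snapshots.
For such algorithms, the message size and the solver accuracy are optimal up to constants on wide trees, and for large $n$ the single-pass storage is optimal up to a factor $O(\log^2(\eta^{-1}\log n))$.
\end{abstract}

\section{Introduction}

Snapshot-based model reduction begins by fitting a compact representation to simulation data.
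For transport-dominated problems, linear spaces are poorly suited to this task, since their Kolmogorov widths decay slowly \cite{OR16}.
Nonlinear formats are used instead, among them the shifted POD \cite{RSSM18}, autoencoders \cite{LC20}, tensor networks \cite{Os11} and implicit neural representations \cite{SBD25}.
Their fitting procedures typically visit every snapshot many times, which is infeasible when the data cannot be stored or is spread over many machines.

For the POD, Himpe, Leibner and Rave \cite{HLR18} removed this obstacle with the hierarchical approximate POD (HAPOD).
Blocks of snapshots are replaced by their approximations along a tree, and both the final error and the size of each intermediate result are bounded.
The analysis rests on orthogonality relations specific to the singular value decomposition (SVD), as does that of the Frequent Directions sketch \cite{GLPW16}.
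For a general class of models, the triangle inequality only bounds the loss from repeated refitting by a constant factor per level.
Such an exponential dependence on the depth is familiar from divide-and-conquer clustering \cite{GMMMO03}.
Refitting to earlier fits is nevertheless common, for instance in generative replay \cite{SLKK17} and in distillation-based compression of simulation data \cite{HZB24}.

The hierarchical approximate fit (HAFIT) proposed here avoids this loss without using any property of the model class.
After fitting its input, a worker amplifies the residual and calls the same solver again.
If the answer is correlated with the residual, it is kept and the residual shrinks.
If it is not, then the near-optimality of the solver certifies that \emph{no} model is strongly correlated with the residual, which can therefore be replaced by its norm.
The outcome is a short summary from which the true error of every model in the class can be read off to relative accuracy.

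Randomized sketching offers another route to a single pass and has recently been applied to neural compression \cite{SBD25}.
Its guarantees need a bound on the dimension or entropy of the class \cite{BW09}, and the solver has to be adapted to a sketched objective.
Weighted subsets of the data preserve the form of the problem, but small subsets with relative error guarantees fail to exist even for simple nonlinear classes \cite{HP04}.
Memory lower bounds for continual learning \cite{CPP22} concern classification with a separate guarantee for each task and do not cover the present setting.

Several ingredients of our method are known.
Merging summaries along a tree goes back to \cite{BS80}; see also \cite{ACHPWY13}.
Replacing data by a projection and an additive constant is due to \cite{FSS20}.
Enlarging a space until no candidate brings further progress is the energy increment argument of \cite{FK99}, which is applied to clustering and subspace approximation in \cite{SW18}.
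These two dimension reduction results, \cite{FSS20} and \cite{SW18}, are the closest to our local step.
Approximate projections are built from calls to a linear optimization routine in \cite{KKL09}, and refitting to rescaled residuals is used for risk estimation in \cite{Wa25}.
Our lower bounds use a resisting oracle in the sense of \cite{NY83}.

The main contribution of this work is to determine the cost of hierarchical computation for general least-squares problems.
Consider a tree of depth $L$, messages of $m$ models and a solver accurate to a factor $1+\tau$, with $\max(1/m,\tau)\le1/144$.
The error of the HAFIT exceeds the optimum by at most a factor
\[
 \exp\bigl(C(\sqrt\chi+\chi)\bigr),\qquad \chi:=L\cdot\max(1/m,\tau).
\]
On wide trees this is sharp up to the constant $C$, among deterministic black-box algorithms that do not return to previously fitted blocks (Definition~\ref{def:blackbox}).
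For the same algorithms, an exact solver and fixed accuracy, the number of models that must be stored in a single pass is $\log^2n$, up to a factor $O((\log\log n)^2)$.

Section~\ref{sc:fit} fixes the setting.
Section~\ref{sc:hafit} presents the method, states all main theorems and proves the upper bounds.
The lower bounds are proved in Section~\ref{sc:lower}.

\section{Nonlinear Least-Squares Fitting}\label{sc:fit}

Let $V$ be a real Hilbert space and $x=(x_1,\dots,x_n)\in V^n$ a sequence of snapshots.
For $I\subseteq[n]:=\{1,\dots,n\}$ we equip $V^I$ with the norm $\|z\|^2=\sum_{i\in I}\|z_i\|^2$.

\begin{definition}[Model class]
A \emph{model class} is any nonempty set $\M\subseteq V^n$.
We write $\M|_I:=\{f|_I\mid f\in\M\}$ and $\opt:=\inf_{f\in\M}\|x-f\|$.
\end{definition}

\begin{remark}
A model is identified with its reconstruction of the snapshots, but it is stored through its parameters.
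The POD corresponds to all sequences spanning at most $N$ dimensions.
Other examples are $f_i=\sum_{j\le N}a_{ij}\varphi_j(\cdot-\xi_{ij})$ for shifted modes, $f_i=G_\vartheta(a_i)$ for a decoder with latent codes $a_i$, and $f_i=u_\vartheta(\cdot,t_i)$ for a neural field or a parametrized dynamical system.
\end{remark}

The class is accessed only through a routine that fits it to a block of data.

\begin{definition}[Solver]\label{def:solver}
Let $\tau\ge0$. A \emph{$\tau$-accurate solver} maps each nonempty $I\subseteq[n]$ and each $z\in V^I$ to an element $\Fit(I,z)\in\M|_I$ with
\[
 \|z-\Fit(I,z)\|^2\le(1+\tau)\,\|z-f\|^2\qquad\text{for all }f\in\M|_I .
\]
It is \emph{exact} if $\tau=0$.
\end{definition}

\section{Hierarchical Approximate Fitting (HAFIT)}\label{sc:hafit}

We define the method in Section~\ref{sc:def} and describe its distributed and incremental forms in Section~\ref{sc:special}.
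The main theorems follow in Section~\ref{sc:main}, some consequences in Section~\ref{sc:benefits}, and the proofs of the upper bounds in Section~\ref{sc:proofs}.
Table~\ref{tab:notation} collects the notation.

\begin{table}[h]\centering\small
\begin{tabular}{ll@{\qquad}ll}
$\rho$ & root of the tree & $(p_\alpha,\Delta_\alpha)$ & summary at node $\alpha$\\
$L(\alpha)$, $L$ & level of $\alpha$, depth & $e_\alpha(f)$ & true error of $f$ below $\alpha$\\
$I_\alpha$ & snapshot indices below $\alpha$ & $\te_\alpha(f)$ & its estimate from the summary\\
$\kappa,\delta$ & local tolerances & $\tau$ & solver accuracy
\end{tabular}
\caption{Notation for Section~\ref{sc:hafit}.}\label{tab:notation}
\end{table}

\subsection{Definition of the HAFIT}\label{sc:def}

A \emph{summary} on $I$ is a pair $(p,\Delta)$ with $p\in V^I$ and $\Delta\ge0$.
The vector $p$ stands in for the data, and $\Delta^2$ is the energy discarded so far.

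\begin{definition}[Local compression]\label{def:local}
Let $\kappa,\delta\in(0,1/12]$ and $J:=\lceil\log_2(1/\delta)\rceil$.
The \emph{compression} of a summary $(y,\Delta_-)$ on $I$ is computed as follows.
\begin{enumerate}
\item Let $f_0:=\Fit(I,y)$. If $f_0=y$, return $(f_0,\Delta_-)$. Otherwise set $\mathcal F:=\{f_0\}$ and $c:=(\Delta_-^2+\|y-f_0\|^2)^{1/2}$.
\item Let $p$ be the orthogonal projection of $y$ onto the affine hull of $\mathcal F$, and set
\[
 r:=y-p,\qquad \theta:=\kappa\,\|r\|^2/c+\delta\,c .
\]
\item For $\lambda\in\{\pm1,\pm2,\pm4,\dots,\pm2^J\}$ compute $g_\lambda:=\Fit(I,p+\lambda r)$. If some $g_\lambda$ satisfies
\begin{equation}\label{eq:test}
 |\langle r,g_\lambda-p\rangle|>\theta\,\|g_\lambda-p\| ,
\end{equation}
add one such $g_\lambda$ to $\mathcal F$ and go to step~2.
\item Return $(p,\Delta)$, where $\Delta^2:=\Delta_-^2+\|r\|^2$.
\end{enumerate}
The vector $p$ is stored as the list $\mathcal F$ together with its affine coefficients.
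\end{definition}

We use rooted trees as in \cite{HLR18}.
Leaves have level $L(\alpha)=1$, and the level of any other node exceeds the largest level of its children by one.
The depth is $L:=L(\rho)$, where $\rho$ is the root.

\begin{definition}[HAFIT]\label{def:hafit}
Let $\T$ be a rooted tree whose leaves $\alpha$ carry nonempty sets $I_\alpha$ that partition $[n]$.
For any other node let $I_\alpha$ be the union of the sets $I_\beta$ of its children $\beta$.
Define $(p_\alpha,\Delta_\alpha)$ recursively as the compression of
\[
 (x|_{I_\alpha},\,0)\quad\text{if $\alpha$ is a leaf},\qquad
 \Bigl((p_\beta)_\beta,\ \bigl(\textstyle\sum_\beta\Delta_\beta^2\bigr)^{1/2}\Bigr)\quad\text{otherwise},
\]
where $(p_\beta)_\beta\in V^{I_\alpha}$ is the concatenation over the children.
The \emph{hierarchical approximate fit} of $x$ is $\hat f:=\Fit([n],p_\rho)\in\M$.
\end{definition}

\subsection{Special Cases: Distributed and Incremental HAFIT}\label{sc:special}

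If all leaves are attached to the root, then $L=2$ and each worker sends a single summary.
This is the \emph{distributed HAFIT}.

Appending snapshots one at a time would give a tree of depth $n$.
We therefore separate the tree along which the workers communicate from the tree $\T$, using the binary counter of \cite{BS80}.
A worker compresses each of its own snapshots separately and pools the results with the summaries it has received.
As long as two summaries have index sets of equal size, it concatenates and compresses them.
It then passes on what remains.
The last worker concatenates and compresses all remaining summaries and computes $\hat f$.

Whatever the shape of the communication tree, this \emph{balanced HAFIT} is an instance of Definition~\ref{def:hafit} of depth at most $\lfloor\log_2n\rfloor+2$.
The index sets in a message have sizes that are distinct powers of two, so a message holds at most $\lfloor\log_2n\rfloor+1$ summaries.
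When the communication tree is a path, we obtain the \emph{incremental HAFIT}, which reads each snapshot once.

\subsection{Main Theorems}\label{sc:main}

The first two theorems bound the accuracy and the size of the summaries.
For $f\in\M$ define the true and the estimated error below $\alpha$ by
\[
 e_\alpha(f):=\|(x-f)|_{I_\alpha}\|,\qquad
 \te_\alpha(f):=\bigl(\|p_\alpha-f|_{I_\alpha}\|^2+\Delta_\alpha^2\bigr)^{1/2}.
\]

\begin{theorem}\label{thm:error}
Let $\M$ be any model class with a $\tau$-accurate solver, and let $\kappa,\delta\in(0,1/12]$ satisfy $\tau\le\kappa\delta$.
Then for every node $\alpha$ and every $f\in\M$,
\begin{equation}\label{eq:twosided}
 \exp\bigl(-12(\kappa+\delta L(\alpha))\bigr)\,\te_\alpha(f)\le e_\alpha(f)\le \exp\bigl(12(\kappa+\delta L(\alpha))\bigr)\,\te_\alpha(f).
\end{equation}
Moreover, $\|x-\hat f\|\le \exp(25(\kappa+\delta L))\cdot\opt$.
\end{theorem}

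\begin{theorem}\label{thm:size}
Whatever the accuracy of the solver, each $p_\alpha$ is an affine combination of at most $1/(\kappa\delta)$ solver outputs.
It is computed with $O(\log(1/\delta)/(\kappa\delta))$ solver calls at the node $\alpha$.
\end{theorem}

Only $\delta$ is multiplied by the depth in \eqref{eq:twosided}.
Balancing the two tolerances gives the following result, in which we have not optimized the constants.

\begin{theorem}\label{thm:choice}
Let $\M$ be any model class with a $\tau$-accurate solver, let $\T$ have depth at most $L$, and let $0<\eta\le1$.
\begin{enumerate}
\item[(a)] Let $\mu:=\max(1/m,\tau)\le1/144$ and $\chi:=L\mu$.
With $\kappa:=\min(\sqrt\chi,1/12)$ and $\delta:=\mu/\kappa$, each summary consists of at most $m$ models, and
\[
 \|x-\hat f\|\le\exp\bigl(50\sqrt\chi+300\chi\bigr)\cdot\opt .
\]
\item[(b)] Let $\tau\le10^{-4}\eta^2/L$.
With $\kappa:=\eta/100$ and $\delta:=\kappa/L$, each summary consists of at most $10^4L/\eta^2$ models, and $\|x-\hat f\|\le(1+\eta)\opt$.
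\item[(c)] Let $n\ge2$ be known and $\tau\le10^{-4}\eta^2/(\log_2n+2)$.
On every communication tree, and in particular in a single pass, the balanced HAFIT achieves $\|x-\hat f\|\le(1+\eta)\opt$ with messages of $O(\eta^{-2}\log^2n)$ models.
\end{enumerate}
\end{theorem}

To ask whether these bounds can be improved, we specify the competing algorithms.

\begin{definition}[Progressive black-box algorithm]\label{def:blackbox}
An \emph{item} is a snapshot $x_i$, with index set $\{i\}$, or a solver output $\Fit(I,z)$, with index set $I$.
A \emph{black-box algorithm} is deterministic and works in rounds, and each snapshot arrives in one of them.

During a round the algorithm holds the items retained from the previous round and those obtained in the current one.
It may form linear combinations of their components, take inner products, compute freely with scalars, and call $\Fit(I,z)$.
Here $z$ consists of such linear combinations and $I$ of indices that have arrived.
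It has no other access to $V$ or $\M$.
The number of operations is subject to an arbitrary bound fixed in advance.

At the end of a round the algorithm retains some items and any number of scalars. All other vectors are lost.
Its output $\hat f$ is the result of a call $\Fit([n],\cdot)$ in the last round.

The algorithm is \emph{progressive} if the index set of a call is never contained in the index set of a call from an earlier round.
\end{definition}

The HAFIT on a complete tree is progressive, with one round per level.
So is every single-pass black-box algorithm whose calls involve the newest snapshot, including the incremental HAFIT.
Below, $c_0,C_0>0$ are absolute constants.

\begin{theorem}\label{thm:tree}
Let $m\ge1$, $k\ge2$, $0\le\tau\le1$, $h:=\lceil\log_k(4m)\rceil$ and $L\ge h+2$.
Consider the complete $k$-ary tree of depth $L$ with one snapshot per leaf, and a progressive black-box algorithm with $L$ rounds that receives all snapshots in round~$1$.
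Suppose that each call in round $t$ lies within a block $I_\alpha$ of level $t$, and that at most $m$ items within each such block are retained at the end of that round.
Then there are a space $V$, snapshots, a finite model class and a $\tau$-accurate solver for which
\[
 \|x-\hat f\|\ge\exp\bigl(c_0(\sqrt\xi+\xi)\bigr)\cdot\opt>0,\qquad
 \xi:=\Bigl\lfloor\frac{L-2}{h}\Bigr\rfloor\cdot\max(1/m,\tau).
\]
\end{theorem}

\begin{theorem}\label{thm:stream}
Consider a progressive black-box algorithm with $n$ rounds that receives $x_t$ in round $t$ and retains at most $M\ge1$ items after each round.
Suppose that $\Lambda:=\log n/\log(400M)\ge24$.
Then there are a space $V$, snapshots, a finite model class and an exact solver for which
\[
 \|x-\hat f\|\ge\exp\bigl(c_0(\sqrt\xi+\xi)\bigr)\cdot\opt>0,\qquad \xi:=\min(\Lambda,\Lambda^2/M).
\]
Consequently, for $0<\eta\le1$ and $n\ge(2/\eta)^{C_0}$, every progressive single-pass algorithm that guarantees $\|x-\hat f\|\le(1+\eta)\opt$ has
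\[
 M\ge\frac{c_0}{\eta^2}\Bigl(\frac{\log n}{\log(\eta^{-1}\log n)}\Bigr)^2 .
\]
\end{theorem}

\begin{remark}
For $k\ge4m$ we have $h=1$ and $\xi\ge\chi/3$ in Theorem~\ref{thm:tree}.
Thus Theorem~\ref{thm:choice}(a) is sharp up to the constants in the exponent, and both $m=\Omega(L/\eta^2)$ and $\tau=O(\eta^2/L)$ are necessary in part~(b).
For $k=2$ and $m=1$, the theorem shows that plain refitting can lose a factor $n^{\Omega(1)}$ even with an exact solver.
The lower bounds do not apply to randomized algorithms, to algorithms that call the solver again inside old blocks, or to algorithms designed for a particular class.
\end{remark}

\begin{remark}[Prescribed mean error]
Let $\M^1\subseteq\dots\subseteq\M^N=\M$ be nested classes with $\tau$-accurate solvers, $\tau\le\kappa\delta$, and put $\varphi:=\kappa+\delta L$.
Fit $p_\rho$ in each class and select the first fit $f$ with $\exp(12\varphi)\,\te_\rho(f)\le\sqrt n\,\varepsilon^*$.
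By \eqref{eq:twosided}, its root mean square error is at most $\varepsilon^*$.
Also by \eqref{eq:twosided}, the test is passed in every class that contains a model with root mean square error at most $\omega\varepsilon^*$, where $\omega:=\exp(-25\varphi)$.
This is the nonlinear counterpart of the final error and mode bounds of \cite{HLR18}.
\end{remark}

\subsection{Algorithmic Benefits}\label{sc:benefits}

\paragraph{A single pass for multi-pass solvers}
Above the leaves, every argument of the solver is a blockwise combination of stored models, so its components can be generated on demand.
Apart from the workspace of the solver and the current snapshot, the incremental HAFIT stores only model parameters and coefficients.

\paragraph{Parallel execution}
Nodes of equal level work on disjoint blocks.
They exchange no data and need no common random seed.

\paragraph{Heuristic and relaxed solvers}
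Near-optimality is a strong assumption for classes such as neural networks.
Without it, Theorem~\ref{thm:size} remains valid and an a posteriori bound is available.
Indeed, $x-p_\rho$ is the sum of the final residuals $r$ of all nodes, and residuals of equal level have disjoint supports.
The Cauchy--Schwarz inequality gives
\[
 \|x-\hat f\|\le\|p_\rho-\hat f\|+\sqrt L\,\Delta_\rho .
\]
The upper bounds also hold for solvers that satisfy the inequality in Definition~\ref{def:solver} but return elements of a larger class.
One then applies \eqref{eq:twosided} to the models in $\M$, and the final fit must lie in $\M$.

\paragraph{Other norms}
For $0<s\le2$ there is a map $\Phi$ from $L^s$ into a Hilbert space with $\|\Phi(u)-\Phi(v)\|^2=\|u-v\|_{L^s}^s$ \cite{Sch38}.
Since Definition~\ref{def:local} forms only affine combinations, fitting the embedded class amounts to minimizing $\sum_{i,j}c_{ij}\|u_{ij}-f_i\|_{L^s}^s$ over $f\in\M$, for given $u_{ij}$ and real weights with $\sum_jc_{ij}=1$.
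Given an exact solver for this weighted problem, the upper bounds hold for the error $(\sum_i\|x_i-f_i\|_{L^s}^s)^{1/2}$.
This covers the $L^1$ norm used for conservation laws.

\subsection{Proofs of the Upper Bounds}\label{sc:proofs}

We first bound the effect of one compression on the estimated error.

\begin{lemma}\label{lem:local}
Let $\tau\le\kappa\delta$, let $(p,\Delta)$ be the compression of $(y,\Delta_-)$, and let $f\in\M|_I$.
Put $\te_-:=(\|y-f\|^2+\Delta_-^2)^{1/2}$ and $\te:=(\|p-f\|^2+\Delta^2)^{1/2}$. Then
\[
 |\te-\te_-|\le6\kappa\,(\Delta-\Delta_-)+6\delta\,\te_- .
\]
\end{lemma}

\begin{proof}
If the procedure stops in step~1, then $\te=\te_-$.
Otherwise consider the final values of $p$, $r$ and $\theta$.
Since \eqref{eq:test} fails for every $\lambda$,
\begin{align*}
 \|p+\lambda r-g_\lambda\|^2&\ge\lambda^2\|r\|^2-2|\lambda|\theta\|g_\lambda-p\|+\|g_\lambda-p\|^2\\
 &\ge\lambda^2(\|r\|^2-\theta^2).
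\end{align*}
We have $\theta^2\ge4\kappa\delta\|r\|^2\ge4\tau\|r\|^2$.
The accuracy of the solver therefore gives
\[
 \|p+\lambda r-f\|^2\ge\lambda^2\bigl((1-\tau)\|r\|^2-\theta^2\bigr)\ge\lambda^2\bigl(\|r\|^2-\tfrac54\theta^2\bigr).
\]
Expanding the left side and using both signs of $\lambda$, we obtain
\[
 2|\langle r,f-p\rangle|\le\|f-p\|^2/\lambda+\tfrac54\lambda\theta^2,\qquad\lambda=1,2,4,\dots,2^J .
\]
Let $S:=\te+\te_-$.
Since $\te^2-\te_-^2=2\langle r,f-p\rangle$ and $\|f-p\|\le S$, it follows that
\begin{equation}\label{eq:lambda}
 |\te-\te_-|\le S/\lambda+\tfrac54\lambda\theta^2/S .
\end{equation}

By the choice of $f_0$ we have $c\le\sqrt{1+\tau}\,\te_-\le1.01\,\te_-$.
Since $\|r\|\le\|y-f_0\|$, we have $\|r\|\le\Delta\le c$.
In particular $0<\theta\le(\kappa+\delta)c\le S$.
Take the largest admissible $\lambda$ with $u:=\lambda\theta/S\le1$.
If $u>1/2$, the right side of \eqref{eq:lambda} equals $(1/u+5u/4)\theta\le3\theta$.
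Otherwise $\lambda=2^J\ge1/\delta$, and the right side is at most $\delta S+\theta$, where $S\le2\te_-+|\te-\te_-|$.
In both cases
\[
 |\te-\te_-|\le3\theta+\tfrac52\delta\,\te_- .
\]
Finally, $\|r\|^2=\Delta^2-\Delta_-^2\le2c(\Delta-\Delta_-)$, so that $\theta\le2\kappa(\Delta-\Delta_-)+1.01\,\delta\,\te_-$.
\end{proof}

The first term in Lemma~\ref{lem:local} telescopes along the tree.
This is the reason for including $\Delta_-$ in the scale $c$.

\begin{proof}[Proof of Theorem~\ref{thm:error}]
Fix $f$, drop it from the notation, and let $Q:=1+12\delta$.
We prove by induction over $\T$ that
\begin{equation}\label{eq:induction}
 \te_\alpha\le Q^{L(\alpha)}e_\alpha+6\kappa\Delta_\alpha,\qquad
 e_\alpha\le Q^{L(\alpha)}(\te_\alpha+6\kappa\Delta_\alpha).
\end{equation}
Let $\te_-$ and $\Delta_-$ belong to the input summary at $\alpha$.
We claim that they satisfy \eqref{eq:induction} in place of $\te_\alpha$ and $\Delta_\alpha$, with exponent $L(\alpha)-1$.
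At a leaf this holds because $\te_-=e_\alpha$ and $\Delta_-=0$.
At any other node, $\te_-$, $\Delta_-$ and $e_\alpha$ are the Euclidean norms of the vectors $(\te_\beta)$, $(\Delta_\beta)$ and $(e_\beta)$ indexed by the children.
The claim then follows from the induction hypothesis and the triangle inequality.

Now apply Lemma~\ref{lem:local}.
Since $6\kappa\Delta_-\le\te_-/2$ and $1-6\delta\ge1/Q$,
\begin{align*}
 \te_\alpha-6\kappa\Delta_\alpha&\le\te_--6\kappa\Delta_-+6\delta\te_-\le Q\,(\te_--6\kappa\Delta_-)\le Q^{L(\alpha)}e_\alpha,\\
 \te_\alpha+6\kappa\Delta_\alpha&\ge(1-6\delta)\te_-+6\kappa\Delta_-\ge Q^{-1}(\te_-+6\kappa\Delta_-)\ge Q^{-L(\alpha)}e_\alpha .
\end{align*}
This proves \eqref{eq:induction}.
As $\Delta_\alpha\le\te_\alpha$ and $1-6\kappa\ge\exp(-12\kappa)$, we obtain \eqref{eq:twosided}.

For every $f\in\M$ we have $\te_\rho(\hat f)\le\sqrt{1+\tau}\,\te_\rho(f)\le\exp(\kappa)\,\te_\rho(f)$.
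Applying \eqref{eq:twosided} to $\hat f$ and to $f$ gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
When $g_\lambda$ is added to $\mathcal F$, the new affine hull contains the line through $p$ and $g_\lambda$.
By \eqref{eq:test}, $\|r\|^2$ decreases by more than $\theta^2$.
Hence $u:=\theta/c=\kappa\|r\|^2/c^2+\delta$ decreases by more than $\kappa u^2$, and $1/u$ increases by more than $\kappa$.
Initially $1/u\ge1/(\kappa+\delta)\ge\kappa$, and always $1/u\le1/\delta$.
Thus $\kappa|\mathcal F|\le1/\delta$.
Each execution of step~3 takes $2(J+1)$ calls.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:choice}]
In (a) we have $\kappa\delta=\mu$, $\delta\le1/12$ and $\kappa+\delta L\le2\sqrt\chi+12\chi$.
In (b) we have $\kappa\delta=10^{-4}\eta^2/L$ and $\exp(25(\kappa+\delta L))=\exp(\eta/2)\le1+\eta$.
Both parts now follow from Theorems~\ref{thm:error} and~\ref{thm:size}.
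Part (c) follows from (b) and Section~\ref{sc:special}.
\end{proof}

\section{Worst-Case Examples}\label{sc:lower}

Both lower bounds use one family of examples, which is constructed while the algorithm runs.
The solver centres its answers at a point that drifts away from the data, and each answer reveals only a small part of the drift.
Whenever the algorithm replaces its stored models by a few newer ones, some of this information is lost, which makes room for further drift.
In the end the algorithm cannot tell a good model from a bad one.

\subsection{A Drifting Solver}

Fix a progressive black-box algorithm with $T$ rounds and a number $0<\gamma\le1/2$, and put $q:=1-\gamma^2$.
Let $V$ be the orthogonal sum of infinite-dimensional spaces $V_1,\dots,V_n$.
The snapshot $x_i$ and the $i$-th components of all models will lie in $V_i$.
Projecting each argument $z_i$ of a call onto $V_i$ lowers its squared distance to all models by the same amount, so it suffices to answer the projected call.
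A \emph{fresh} vector is a unit vector in $V_i$ orthogonal to all vectors chosen before it.

We describe the construction at one position $i$ and mostly omit this index.
Choose the snapshot $x=x_i$ with norm $R:=2^{T+1}/\gamma$.
Let $t_i$ be its arrival round, and set $b_{t_i-1}:=x$, $K_{t_i-1}:=\Span\{x\}$ and $H_{t_i-1}:=0$.
Each round $t\ge t_i$ proceeds as follows.

\begin{itemize}
\item \emph{Drift.} Obtain $b_t$ by adding a multiple of a fresh vector to $b_{t-1}$, such that
\begin{equation}\label{eq:drift}
 \|x-b_t\|^2=H_{t-1}+\gamma^2(1+H_{t-1}).
\end{equation}
\item \emph{Answers for $t<T$.} For a call $(I,z)$, create $g\in V^I$ as follows. At each $i\in I$ put $w:=z_i-b_t$, take a fresh vector $u$, and let
\begin{equation}\label{eq:answer}
 g_i:=b_t+\gamma^2w+\gamma\sqrt q\,\|w\|\,u .
\end{equation}
Among all models created so far in this round whose index set contains $I$, return the restriction that is nearest to $z$. Ties go to the oldest.
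\item \emph{Retention.} Let $K_t$ be the span of $b_t$ and the $i$-th components of the retained items, and let $H_t:=\dist(x,K_t)^2$.
\end{itemize}

Let $W_t$ be the span of $K_{t-1}$ and the fresh vectors used in \eqref{eq:drift} and \eqref{eq:answer} in round $t$.
Then $b_t\in W_t$ and $\dist(x,W_t)^2=H_{t-1}$, so
\begin{equation}\label{eq:known}
 \|P_{W_t}(x-b_t)\|^2=\gamma^2(1+H_{t-1}),
\end{equation}
where $P_X$ denotes the orthogonal projection onto $X$.
For $t<T$, the space $W_t$ contains $K_t$ and every $w$ of round $t$.
Hence $H_t$ is nondecreasing, and \eqref{eq:drift} can always be met.
Since $H_t\le\|x-b_t\|^2$, we also have $1+\|x-b_t\|^2\le2^T$ throughout.

In the last round, put $H:=H_{T-1}$, $d:=x-b_T$ and $\nu:=\|d\|/(1+\|d\|)$.
With two more fresh vectors $u^\pm$, define
\[
 f_i^+:=b_T+\nu\,(d+u^+),\qquad f_i^-:=b_T+\nu\,\bigl(P_{W_T}d+\sqrt{1+H}\,u^-\bigr).
\]
Each call of this round is answered by the nearer of $f^+|_I$ and $f^-|_I$.
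The class $\M$ consists of $f^+$, $f^-$ and all created models.
The latter are extended outside their index sets by vectors of very large norm, chosen after the run.

\begin{lemma}\label{lem:exact}
All answers are nearest points in $\M|_I$.
Ties in the last round can be broken so that the output is $f^-$.
\end{lemma}

\begin{proof}
Consider a call $(I,z)$ in round $t$.
A created model whose index set does not contain $I$ is far from $z$, by the choice of its extension.
As the algorithm is progressive, this covers all models from earlier rounds, and it settles the case $t=T$.

Let $t<T$.
It remains to consider $f^\pm$ and the models created after the call.
From \eqref{eq:answer} we get $\|z_i-g_i\|^2=q\|w\|^2$.
So it suffices to show, for each such model $f$ and each $i\in I$ with $w\ne0$, that
\begin{equation}\label{eq:hidden}
 |\langle w,f_i-b_t\rangle|\le\gamma\,\|w\|\,\|f_i-b_t\| ,
\end{equation}
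since this implies $\|z_i-f_i\|^2\ge q\|w\|^2$.
Note that $b_{t'}-b_t$ is orthogonal to $W_t$ and to $x$ for all $t'\ge t$.

Suppose that $f_i=b_{t'}+\gamma^2w'+\gamma\sqrt q\,\|w'\|u'$ is created later.
The component $a$ of $f_i-b_t$ along $w$ satisfies $|a|\le\gamma^2\|w'\|$, and its component along $u'\perp w$ is $\gamma\sqrt q\,\|w'\|$.
Thus $\|f_i-b_t\|^2\ge a^2+qa^2/\gamma^2=a^2/\gamma^2$, which is \eqref{eq:hidden}.

Next, $f^+_i-b_t=\nu(x-b_t)+(1-\nu)(b_T-b_t)+\nu u^+$ is an orthogonal sum.
Its norm is at least $\nu\sqrt{1+H_{t-1}}$, and by \eqref{eq:known} its projection onto $W_t$ has norm $\gamma\nu\sqrt{1+H_{t-1}}$.
Likewise, $f^-_i-b_t$ has norm at least $\nu\sqrt{1+H}$, and its projection onto $W_t$ has norm at most $\nu\|P_{W_T}d\|=\gamma\nu\sqrt{1+H}$.
This proves \eqref{eq:hidden} in all cases.
By the tie rule, a repeated call receives the same answer, so the answers extend to an exact solver.

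For the second assertion, observe that $f_i^+$ and $f_i^-$ have the same projection onto $W_T$ and the same distance $\nu\sqrt{1+H}$ from it.
Hence there is an orthogonal map $U$ of $V$ that fixes every vector available at the start of round $T$ and exchanges $f_i^+$ and $f_i^-$ for all $i$.
Run the last round once with ties going to $f^+$ and once with ties going to $f^-$.
By induction over the operations, all scalars agree in the two runs, and all vectors correspond under $U$.
So one of the runs outputs $f^-$.
\end{proof}

Call an interval of rounds $[s,t]$ with $t_i<s\le t<T$ \emph{lossy} for $i$ if
\[
 H_t-H_{s-1}\ge\tfrac1{60}\,\gamma^2(1+H_{s-1}).
\]

\begin{lemma}\label{lem:ratio}
Suppose that at least half of the positions have at least $N_0\ge1$ disjoint lossy intervals, and let $\xi_0:=\gamma^2N_0$.
Then
\[
 \|x-f^-\|\ge\exp\bigl(c_1(\sqrt{\xi_0}+\xi_0)\bigr)\cdot\opt>0
\]
for an absolute constant $c_1>0$.
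\end{lemma}

\begin{proof}
Write $H^{(i)}$, $d_i$ and $\nu_i$ for the final quantities at position $i$.
Direct computation gives $\|x_i-f_i^+\|^2=2\nu_i^2>0$ and $\|x_i-f_i^-\|^2=2\nu_i^2+2\nu_iH^{(i)}$.
All other models are far from $x$, so $\opt=\|x-f^+\|>0$.

Let $H_*:=\exp(\xi_0/61)-1$ and $G:=\{i\mid H^{(i)}\ge H_*\}$.
Since $(1+\gamma^2/60)^{N_0}\ge\exp(\xi_0/61)$, we have $|G|\ge n/2$.
By \eqref{eq:drift}, $\nu_i$ is an increasing function of $H^{(i)}$, so $\sum_{i\in G}\nu_i^2\ge\frac12\sum_i\nu_i^2$.
For $i\in G$ we have $H^{(i)}\ge\gamma^2/61$, hence $\|d_i\|^2\le64H^{(i)}$ and
\[
 H^{(i)}/\nu_i=H^{(i)}+H^{(i)}/\|d_i\|\ge H_*+\sqrt{H_*}/8 .
\]
Therefore
\[
 \frac{\|x-f^-\|^2}{\|x-f^+\|^2}=1+\frac{\sum_i\nu_iH^{(i)}}{\sum_i\nu_i^2}\ge1+\frac{H_*}2+\frac{\sqrt{H_*}}{16}.
\]
The right side is at least $1+\sqrt{\xi_0}/125$ and at least $\exp(\xi_0/122)$.
Use the first bound for $\xi_0\le1$ and the second otherwise.
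\end{proof}

It remains to find lossy intervals.
For $w\ne0$, the vector $g_i-b_t$ in \eqref{eq:answer} is a multiple of the unit vector $v=\gamma w/\|w\|+\sqrt q\,u$, which we call a \emph{pointer}.
A pointer is \emph{held} at $t$ if it belongs to an item retained at the end of round $t$.
An item \emph{covers} $i$ if its index set contains $i$.

\begin{lemma}\label{lem:gram}
Fix a position $i$ and a round $s$ with $t_i<s<T$.
Let $y_t:=P_{K_t}x$, and let $\pi$ be the orthogonal projection onto the complement of $\Span\{b_s,\dots,b_T\}$.
\begin{enumerate}
\item[(a)] For $s-1\le t\le t'<T$ we have $\|y_t-y_{t'}\|^2=H_{t'}-H_t$.
\item[(b)] If $v_1,\dots,v_l$ are distinct pointers created in rounds $\ge s$, then for all real $a_1,\dots,a_l$,
\[
 \Bigl\|\sum_ja_j\pi v_j\Bigr\|\ge q^{l/2}\max_j|a_j|,\qquad
 \Bigl\|\pi y_{s-1}-\sum_ja_j\pi v_j\Bigr\|^2\ge\frac{q^l}2\gamma^2(1+H_{s-1}).
\]
\item[(c)] Let $s\le t<T$. If all items that cover $i$ and are retained at the end of round $t$ stem from rounds $\ge s$, then $\pi y_t$ is a linear combination of the vectors $\pi v$ with $v$ held at $t$.
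\end{enumerate}
\end{lemma}

\begin{proof}
(a) The vector $x-y_t$ is orthogonal to $K_t$ and to all later fresh vectors, hence to $y_t-y_{t'}$.
The claim is Pythagoras' theorem.

(b) We have $y_{s-1}=P_{W_s}x$, and the drift after round $s$ is orthogonal to $W_s$.
Thus $\|\pi y_{s-1}\|=\dist(y_{s-1},\Span\{b_s\})$.
Since $x\perp x-b_s$, the component of $x-b_s$ along $b_s$ has size at most $\|x-b_s\|^2/R\le\gamma/2$.
With \eqref{eq:known}, this gives $\|\pi y_{s-1}\|^2\ge\frac12\gamma^2(1+H_{s-1})$.

Order the pointers by creation.
The fresh vector in $v_j$ is fixed by $\pi$ and is orthogonal to $y_{s-1},v_1,\dots,v_{j-1}$.
Hence $\pi v_j$ has distance at least $\sqrt q$ from the span of $\pi y_{s-1},\pi v_1,\dots,\pi v_{j-1}$.
The Gram determinant of $\pi v_1,\dots,\pi v_l$ is therefore at least $q^l$, and it is at least $q^l\|\pi y_{s-1}\|^2$ when $\pi y_{s-1}$ is included.
By Hadamard's inequality, every subfamily of the $\pi v_j$ has Gram determinant at most one.
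The squared distance of one vector from the span of the others is the quotient of the Gram determinants with and without it.
Both inequalities follow.

(c) The $i$-th component of each such item is some $b_{t'}$ with $t'\ge s$, plus possibly a multiple of a pointer, and $\pi b_{t'}=\pi b_t=0$.
\end{proof}

\subsection{Complete Trees}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Assume first that $\tau\le1/m$, and take $\gamma^2:=1/(4m)$.
The rounds $2,\dots,L-1$ contain $N:=\lfloor(L-2)/h\rfloor\ge1$ disjoint intervals $[s,t]$ with $t=s+h-1$.
An item from a round before $s$ covers at most a fraction $k^{-h}\le1/(4m)$ of a block of level $t$.
Hence, at the end of round $t$, at least three quarters of the positions are covered by no such item.
At these positions at most $m$ pointers are held, and Lemma~\ref{lem:gram} gives
\[
 H_t-H_{s-1}\ge\|\pi y_{s-1}-\pi y_t\|^2\ge\tfrac12q^m\gamma^2(1+H_{s-1}).
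\]
As $q^m\ge3/4$, the interval is lossy for them.
By Markov's inequality, at least half of all positions have at least $\lceil N/2\rceil$ lossy intervals.
Lemmas~\ref{lem:exact} and~\ref{lem:ratio} give the claim.

If $\tau>1/m$, take $\gamma^2:=\tau/4$ and replace \eqref{eq:answer} by $g_i:=b_t$.
The proof of Lemma~\ref{lem:exact} shows that every model has squared distance at least $q\|z-g\|^2$ from the argument $z$ of a call.
Since $1/q\le1+\tau$, the solver is $\tau$-accurate.
There are no pointers now, so the argument above applies with $q^m$ replaced by $1$.
\end{proof}

\subsection{Single-Pass Algorithms}

A single-pass algorithm may renew its items at very different rates.
We show that on most time scales it has too few items of the matching lifetime, and that items with much shorter lifetimes cannot compensate for this.

In the setting of Theorem~\ref{thm:stream}, let
\[
 F:=(400M)^{12},\qquad N:=\lfloor\log_Fn\rfloor-1,\qquad\gamma^2:=\min\Bigl(\frac14,\frac N{32M}\Bigr).
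\]
Since $\Lambda\ge24$, we have $N\ge\max(1,\Lambda/36)$.
We will use that $q\ge\exp(-2\gamma^2)$.

The \emph{lifetime} of an item is the number of rounds at whose end it is retained.
All lifetimes sum to at most $Mn$.
Items that share a pointer stem from the same round, and the lifetime of the pointer is defined as the largest of their lifetimes.

For a scale $j\in\{1,\dots,N\}$ put $Z:=F^j$.
A round $t$ is \emph{$j$-sparse} if, for every integer $l\ge1$, at most $l/\gamma^2$ of the items retained at its end have a lifetime in $[F^{j-l},F^{j+1})$.
A pair $(i,j)$ of a position and a scale is \emph{good} if
\begin{enumerate}
\item[(G1)] $i+2Z<n$;
\item[(G2)] no item from a round in $[i,i+2Z/F]$ has lifetime $\ge Z/2$, and no item from a round in $[i,i+2Z]$ has lifetime $\ge FZ/2$;
\item[(G3)] at least half of the rounds in $\Omega:=(i+Z,i+2Z]$ are $j$-sparse.
\end{enumerate}

\begin{lemma}\label{lem:many}
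At least three quarters of all pairs are good.
\end{lemma}

\begin{proof}
Fix $j$. Condition (G1) fails for at most $3n/F$ positions.
At most $2Mn/Z$ items have lifetime $\ge Z/2$, and each of them violates the first part of (G2) for at most $3Z/F$ positions.
The second part is the same statement with $FZ$ in place of $Z$.
So (G1) or (G2) fails for at most a fraction $15M/F\le1/8$ of the pairs.

Now fix a round $t$, and label each item retained at its end by $\lfloor\log_F(\text{lifetime})\rfloor$.
If $t$ is not $j$-sparse, some interval $[j-l,j]$ contains the labels of more than $l/\gamma^2$ items.
This interval contains $l+1\le2l$ integers.
Select such an interval for the largest non-sparse $j$, then for the largest non-sparse $j$ below that interval, and so on.
The selected intervals are disjoint and contain all non-sparse scales.
Hence $t$ is non-sparse for at most $2\gamma^2M\le N/16$ scales.

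For fixed $j$, a round lies in at most $Z$ of the windows $\Omega$, each of which has $Z$ elements.
The number of positions that satisfy (G1) but not (G3) is thus at most twice the number of non-sparse rounds.
Summed over $j$, this is at most $nN/8$.
\end{proof}

\begin{lemma}\label{lem:good}
If $(i,j)$ is good, then $[s,i+2Z]$ with $s:=i+2Z/F+1$ is lossy for $i$.
\end{lemma}

\begin{proof}
Let $\Gamma:=H_{i+2Z}-H_{s-1}$, and use the notation of Lemma~\ref{lem:gram}.
An item that covers $i$ stems from a round $\ge i$.
By (G2), if it is retained at some $t\in\Omega$, then it stems from a round $\ge s$ and has lifetime less than $FZ$.
By Lemma~\ref{lem:gram}(c), for $t\in\Omega$ we can write
\[
 \pi y_t=\sum_{v}a_v(t)\,\pi v,\qquad a_v(t)=0\ \text{ unless $v$ is held at $t$}.
\]
For integers $l\ge0$ let $\zeta_l:=F^{-2^l}$, and let $\varepsilon_l(t)$ be the sum of $|a_v(t)|$ over the pointers with lifetime less than $\zeta_lZ$.
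If $t$ is $j$-sparse, at most $2^l/\gamma^2$ pointers with lifetime at least $\zeta_lZ$ are held at $t$.

By downward induction on $l$ we construct sets $G_l\subseteq\Omega$ of $j$-sparse rounds such that
\begin{equation}\label{eq:eps}
 \varepsilon_l(t)\le\zeta_l^{1/4}\sqrt\Gamma\qquad\text{for all }t\in G_l .
\end{equation}
For the first $l$ with $\zeta_lZ\le1$ we have $\varepsilon_l=0$, and we let $G_l$ consist of all $j$-sparse rounds in $\Omega$.
Given $G_{l+1}$, let $G_l$ consist of those $t\in G_{l+1}$ for which there is a $t'\in G_{l+1}$ with
\[
 t'\ge t+\zeta_lZ\qquad\text{and}\qquad H_{t'}-H_t\le\zeta_l^{2/3}\,\Gamma .
\]

Take such $t$ and $t'$.
Consider the part of $\pi y_t-\pi y_{t'}$ formed by the pointers with lifetime at least $\zeta_{l+1}Z$.
By Lemma~\ref{lem:gram}(a) and the induction hypothesis, its norm is at most
\[
 \zeta_l^{1/3}\sqrt\Gamma+\varepsilon_{l+1}(t)+\varepsilon_{l+1}(t')\le3\zeta_l^{1/3}\sqrt\Gamma .
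\]
It involves at most $2^{l+2}/\gamma^2$ pointers.
By Lemma~\ref{lem:gram}(b), each of its coefficients $a_v(t)-a_v(t')$ has absolute value at most $3\exp(4\cdot2^l)\,\zeta_l^{1/3}\sqrt\Gamma$.
A pointer that is held at $t$ and has lifetime less than $\zeta_lZ$ is no longer held at $t'$, so $a_v(t')=0$ for it.
Summing over at most $M$ pointers and adding $\varepsilon_{l+1}(t)$ gives
\[
 \varepsilon_l(t)\le6M\exp(4\cdot2^l)\,\zeta_l^{1/3}\sqrt\Gamma\le\zeta_l^{1/4}\sqrt\Gamma ,
\]
because $\zeta_l^{-1/12}=(400M)^{2^l}$ and $6\exp(4)<400$.
This proves \eqref{eq:eps}.

We check that $G_0$ is nonempty.
As $H_t$ is monotone, $\Omega$ splits into at most $2\zeta_l^{-2/3}$ intervals on each of which $H_t$ varies by at most $\zeta_l^{2/3}\Gamma$.
In each of them, the last element of $G_{l+1}$ can serve as $t'$ for all but at most $\zeta_lZ$ rounds; here $\zeta_lZ$ is an integer.
Hence $|G_{l+1}\setminus G_l|\le2\zeta_l^{1/3}Z$.
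By (G3), we conclude that $|G_0|\ge Z/2-4F^{-1/3}Z>0$.

Take $t\in G_0$.
By \eqref{eq:eps}, $\pi y_t$ lies within $\sqrt\Gamma$ of the span of at most $1/\gamma^2$ vectors $\pi v$.
Also $\|\pi y_{s-1}-\pi y_t\|\le\sqrt\Gamma$.
Lemma~\ref{lem:gram}(b) now yields $4\Gamma\ge\frac12\exp(-2)\,\gamma^2(1+H_{s-1})$.
Since $8\exp(2)<60$, the interval is lossy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stream}]
For a fixed position, the intervals in Lemma~\ref{lem:good} are disjoint for different scales.
By Lemma~\ref{lem:many} and Markov's inequality, at least half of the positions have at least $\lceil N/2\rceil$ good scales.
Since $\gamma^2N$ is at least a constant multiple of $\min(\Lambda,\Lambda^2/M)$, the first claim follows from Lemmas~\ref{lem:exact} and~\ref{lem:ratio}.

For the second claim we may assume $M\le\eta^{-2}\log^2n$.
Then $\Lambda$ is at least a constant multiple of $\log n/\log(\eta^{-1}\log n)$, which exceeds any given constant once $C_0$ is large.
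By the first claim, a guarantee of $1+\eta$ forces $\xi=O(\eta^2)$.
Hence $\xi=\Lambda^2/M$, and $M=\Omega(\Lambda^2/\eta^2)$.
\end{proof}

\section{Conclusion}

Hierarchical compression with simultaneous control of error and size does not depend on the SVD.
For every model class with a sufficiently accurate least-squares solver, a few fitted models and one scalar determine the error of all models in the class up to a small relative deviation, and such summaries can be merged along any tree.
Among progressive black-box algorithms, the resulting dependence on depth, message size and solver accuracy is optimal on wide trees, and the single-pass storage is nearly optimal.
The results are theoretical: we report no numerical experiments.
It remains open whether randomization, or renewed calls inside old blocks, can reduce the storage for arbitrary classes.

\end{document}
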